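# Case-control studies with prevalent cases when few deaths are observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Odds ratios estimated from prevalent cases must be corrected for survival bias. Mandal, Qin and Pfeiffer obtain the correction from a full-likelihood Cox analysis of follow-up data and insert it into a logistic model. In their application 92% of the cases were censored, but existing theory keeps the censoring distribution fixed. We determine how the procedure behaves when the number $m$ of deaths is a vanishing fraction of the number $n$ of prevalent cases.

The hazard ratio estimates are $\sqrt n$-normal and efficient however slowly $m$ grows. The remaining error is concentrated in one scalar, the level of the cumulative baseline hazard, and passes from there into the odds ratios. This error is exponential of order $1/m$ when $m\ll n^{1/3}$ and normal of order $(nm)^{-1/4}$ when $m\gg n^{1/3}$. We find the family of laws that connects the two and obtain confidence intervals valid in all three regimes.

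When incident cases are available, the procedure can be infinitely less efficient than discarding the prevalent cases, and one extra regressor restores the $\sqrt n$ rate. We also characterize the designs in which no estimator has that rate. In those designs the procedure attains the exact local minimax bound when $m\gg n^{1/3}$.

## 1 Introduction

Prevalent cases are often easier to recruit than incident cases, but they over-represent exposures that prolong survival. Maziarz et al [10] removed this bias using the time from diagnosis to sampling, the backward time, and a parametric survival model. Mandal et al [9] replaced the parametric model by a Cox model, fitted to follow-up data with the full likelihood of Qin et al [12] and Liu et al [8]. They wanted to know whether the gain justifies collecting the follow-up. Their breast cancer study had 49 deaths among 613 cases. Their simulations showed bias under similarly heavy censoring, which they connected with the difficulty of estimating a monotone density at zero.

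Published theory covers two extremes. With a fixed censoring distribution, nonparametric maximum likelihood for length-biased data is a regular problem under suitable conditions [1, 8, 12, 14, 15]. With no follow-up, one has current duration data [5, 11]. Without covariates the estimator is then Grenander's, which is inconsistent at zero [2, 7, 16]. Neither theory says how many deaths are needed, or which parts of a regression analysis suffer when there are few.

We answer both questions by letting the length of follow-up shrink with the sample size. The main step is to show that the semiparametric estimator splits into a part that is $\sqrt n$-consistent and a single nonregular coordinate. The likelihood equations determine that coordinate through an initial value problem driven by a Brownian motion and a Poisson process.

Several ideas have precedents. When deaths are very rare, follow-up acts like the penalty of Woodroofe and Sun [16], and our limit reduces to a boundary crossing variable of their type. Huang [4] proved efficiency of regression estimates in the presence of a slowly converging monotone nuisance parameter. Lemma 4 is an analogue of the Kiefer–Wolfowitz theorem [6]. Hall and Yatchew [3] showed that data on a derivative can improve nonparametric rates; here the deaths supply such data.

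Section 2 gives the model, Section 3 the limit theory and Section 4 the lower bounds. Section 5 is a discussion. All proofs are in the Supplementary Material.

## 2 Models and likelihood

### 2.1 Background: incident and prevalent cases

We observe independent samples of $n_0$ controls, $n_1$ incident cases and $n$ prevalent cases, with covariates $X\in\mathbb R^p$. The time $T$ from diagnosis to death follows the Cox model
$$S(t\mid x)=\exp\{-r(x)\Lambda(t)\},\qquad r(x)=e^{x^T\gamma},\qquad \Lambda(t)=\int_0^t\lambda .$$
Prevalent cases are eligible up to a known time $\xi$ after diagnosis. Under stationary incidence [10], their backward time $A$ has density
$$f(a\mid x)=S(a\mid x)/\mu(x),\quad 0\le a\le\xi,\qquad \mu(x)=\int_0^\xi S(t\mid x)\,dt .$$
Given $(X,A)$, the time $T$ follows the Cox model conditioned on $T>A$. With $\beta$ the vector of log-odds ratios, the covariate densities of controls, incident cases and prevalent cases are
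$$f_0(x),\qquad f_1(x)\propto f_0(x)e^{x^T\beta},\qquad f_2(x)\propto f_0(x)e^{x^T\beta}\mu(x).\tag{1}$$

Adding a constant $c$ to $\Lambda$ on $(0,\xi]$ leaves $f(a\mid x)$ unchanged but multiplies $\mu(x)$ by $e^{-cr(x)}$. This is the direction in which estimation is hard.

### 2.2 Follow-up and the two-step estimator

Every case is followed for a time $\tau$ after sampling, and the analysis stops at time $\xi$ after diagnosis. Thus we see $Y=\min(T,A+\tau,\xi)$ and $\delta=1(Y=T)$, where $A=0$ for incident cases. The expected number of deaths is of order $n\tau$.

*Step 1.* Let $(\hat\gamma,\hat\Lambda)$ be any maximizer of
$$\sum_{\text{cases}}\Big[\delta_i\big(\log\Lambda\{Y_i\}+x_i^T\gamma\big)-e^{x_i^T\gamma}\Lambda(Y_i)\Big]-\sum_{\text{prevalent}}\log\mu(x_i;\gamma,\Lambda).\tag{2}$$
Here $\gamma$ ranges over a compact convex set $\Gamma$, and $\Lambda$ over step functions with jumps $\Lambda\{t\}\ge0$ at the observed times, censored or not. A maximizer exists because $\mu\ge\min_iY_i$. Put $\hat r(x)=e^{x^T\hat\gamma}$ and $\hat\mu(x)=\mu(x;\hat\gamma,\hat\Lambda)$.

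*Step 2.* Let $Z=0,1,2$ label the three groups. Obtain $\hat\beta$ from the multinomial logistic regression of $Z$ on $X$ with linear predictors
$$0,\qquad \alpha+x^T\beta,\qquad \nu+x^T\beta+\log\hat\mu(x).\tag{3}$$
The middle predictor is dropped when $n_1=0$. This is the estimator of [9], with $\xi$ known.

We use the following conditions. Apart from $\gamma$, all parameters may depend on $n$, subject to fixed bounds. The results are therefore uniform over such parameters.

- **(C1)** $n\tau\to\infty$ and $\tau\log^2n\to0$. Also $n_0\asymp n$, and either $n_1=0$ or $n_1\asymp n$.
- **(C2)** $X$ and $\beta$ are bounded, and $\gamma$ is interior to $\Gamma$. The covariance of $X$ among prevalent cases has eigenvalues bounded away from zero.
- **(C3)** $0<\underline\lambda\le\lambda(t)\le\overline\lambda<\infty$ on $[0,\xi]$.
- **(C4)** $\sup_{t\le t_n}|\lambda(t)-\lambda(0)|\to0$ whenever $t_n\to0$.

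For a fixed hazard, (C4) is continuity at zero. The symbols $\mathbb P_n$ and $E$ denote the sample average and the expectation over prevalent cases.

## 3 Two-step estimation with few deaths

Theorems 1 and 2 concern Step 1 only. They do not use (1), and they include the case of no covariates.

### 3.1 Step 1: the hazard ratios

Define the error in the level of the baseline, and a matrix $I$, by
$$c_n=\frac1\xi\int_0^\xi(\hat\Lambda-\Lambda)\,dt,\qquad g^TIg=\min_{a(\cdot)}E\operatorname{Var}\big[r(X)\{a(A)-X^Tg\,\Lambda(A)\}\mid X\big].$$

**Theorem 1.** *Assume (C1)–(C3).*

*(a) $n^{1/2}I^{1/2}(\hat\gamma-\gamma)$ is asymptotically standard normal. The matrix $I$ is the limiting efficient information for $\gamma$ when the covariate distributions of the cases are unrestricted.*

*(b) Uniformly in $t\le\xi$ and in bounded $x$,*
$$\int_0^t(\hat\Lambda-\Lambda-c_n)\,ds=O_p(n^{-1/2}),\qquad \log\frac{\hat\mu(x)}{\mu(x)}=-r(x)c_n+O_p(n^{-1/2}).$$

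So the precision of $\hat\gamma$ is governed by the number of cases. The information in the partial likelihood, in contrast, is proportional to the number of deaths.

### 3.2 Estimating $\mu$

Put $\kappa_j=E\{r(X)^j/\mu(X)\}$ and
$$m_n=n\tau\kappa_1,\qquad \theta_n=\frac{n^2\tau^3\lambda(0)\kappa_1^3}{\kappa_2},\qquad \sigma_n^2=\frac{\theta_n^{1/2}}{m_n^2}=\frac1n\Big\{\frac{\lambda(0)}{\tau\kappa_1\kappa_2}\Big\}^{1/2}.$$
With $m$ the expected number of deaths, $m_n\asymp m$, $\theta_n\asymp m^3/n$ and $\sigma_n\asymp(nm)^{-1/4}$.

Let $W$ be a standard Brownian motion and $\Pi$ an independent Poisson process of rate $\theta\ge0$. For real $z$, solve
$$R_z(t)=1+W(t)+\int_0^tu_z(s)\,ds,\qquad u_z(t)=z+\theta t-\int_0^t\frac{d\Pi(s)}{R_z(s)}\tag{4}$$
from one Poisson point to the next, until $R_z$ first vanishes. Define
$$\zeta_\theta=\inf\{z:R_z(t)>0\text{ for all }t\ge0\}.$$

**Theorem 2.** *Under (C1)–(C3), $c_n=O_p(s_n)$, where $s_n=\max\{(n\tau)^{-1},n^{-1/2}\tau^{-1/4}\}$. If (C4) also holds, then:*

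*(a) If $\theta_n\to\theta<\infty$, then $m_nc_n\Rightarrow\zeta_\theta$. The limit is finite and has a continuous distribution function $F_\theta$. The variable $\zeta_0$ is exponential with mean $1/2$.*

*(b) If $\theta_n\to\infty$, then $c_n/\sigma_n\Rightarrow N(0,1)$.*

Any diverging number of deaths therefore gives consistency. With $m\ll n^{1/3}$, however, $\hat\mu$ is too small with probability tending to one, and its relative error is of order $1/m$.

### 3.3 Step 2: the odds ratios

Under the pooled distribution of $(X,Z)$, let $(a_1,a_2,b)$ minimize the expectation of
$$\operatorname{Var}\big[\{r(X)-a_2-X^Tb\}1(Z=2)-(a_1+X^Tb)1(Z=1)\mid X\big],\tag{5}$$
and let $\rho$ be the minimum. Then $\rho=0$ exactly when $\gamma=0$, or when $n_1=0$ and $r$ is affine on the support of $X$.

For one binary exposure,
$$b=(e^\gamma-1)\,\frac{nv_2}{n_1v_1+nv_2},$$
where $v_k$ is the variance of $X$ in group $k$.

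**Theorem 3.** *Assume (1) and (C1)–(C3).*

*(a) $\hat\beta-\beta=b\,c_n+O_p(n^{-1/2}+c_n^2)$. The term $c_n^2$ can be omitted if $\rho=0$.*

*(b) Suppose $\rho$ is bounded away from zero. If a term $c\,\hat r(x)$ with a free coefficient $c$ is added to the last predictor in (3), the resulting estimator of $\beta$ has error $O_p(n^{-1/2})$.*

*(c) Suppose (C4) holds and $|b_j|$ is bounded away from zero. With $t_n=(n\tau)^{-1/2}$, put*
$$\hat\kappa_k=\mathbb P_n(\hat r^k/\hat\mu),\qquad \hat\lambda(0)=\frac{\mathbb P_n\,\delta1(A\le t_n)}{\tau\,\mathbb P_n\,\hat r1(A\le t_n)},$$
*and let $\hat m,\hat\theta,\hat b$ be plug-in estimates. Then $F_{\hat\theta}\{\hat m(\hat\beta_j-\beta_j)/\hat b_j\}$ is asymptotically uniform on $(0,1)$, whether or not $\theta_n$ converges.*

Inverting the pivot in (c) gives confidence intervals without deciding which regime applies.

Part (a) carries a warning. When $n_1\asymp n$, ordinary logistic regression of incident cases against controls is $\sqrt n$-consistent. If $b_j\neq0$, the two-step estimator has error of exact order $s_n\gg n^{-1/2}$, so its efficiency relative to discarding all prevalent cases tends to zero. Part (b) repairs the rate.

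## 4 The information in the follow-up data

### 4.1 Lower bounds

Theorem 3 gives the $\sqrt n$ rate when $\rho>0$ and when $\gamma=0$. The remaining designs have $n_1=0$ and a nonconstant affine $r$. They include every study of a single categorical exposure that affects survival and uses prevalent cases instead of incident cases. In such a study Step 2 is saturated, so the two-step estimator also maximizes the joint likelihood of all the data.

We consider two targets $\psi$, each with a constant $k$:

1. $\psi=\log\mu(x)$, with the covariate distributions of the cases unrestricted, and $k=r(x)$.
2. $\psi=\beta_j$, when $n_1=0$ and $r$ is affine with slope $b$, and $k=|b_j|>0$.

Let $\hat\psi$ be the corresponding estimator from Section 2.2.

**Theorem 4.** *Fix a parameter satisfying (C2)–(C4), with $\underline\lambda<\inf\lambda\le\sup\lambda<\overline\lambda$.*

*(a) Let $0\le\tau\to0$ and $\varrho_n=\min(n^{-1/3},n^{-1/2}\tau^{-1/4})$. For some $\eta>0$,*
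$$\liminf_n\ \inf_{T_n}\ \sup P(|T_n-\psi|\ge\eta\varrho_n)>0,$$
*where the supremum is over parameters satisfying (C2) and (C3) with the same $\gamma$.*

*(b) Assume (C1) and $\theta_n\to\infty$. There are submodels $P_{n,s}$ through the given parameter, satisfying (C2)–(C4), such that every estimator $T_n$ and every bounded, continuous, symmetric, bowl-shaped loss $L$ obey*
$$\lim_{K\to\infty}\liminf_n\sup_{|s|\le K}E_{n,s}L\{(T_n-\psi)/\sigma_n\}\ge E\,L\{N(0,k^2)\}.$$
*Equality holds for $\hat\psi$.*

*(c) Under (C1), $\hat\psi$ attains the rate $\varrho_n$ if $\liminf\theta_n>0$, and fails to attain it if $\theta_n\to0$. The rate $n^{-1/3}$ is always attained if $\hat\mu$ is replaced by $\hat\mu e^{\tilde c\hat r}$, where $\tilde c$ solves*
$$\mathbb P_n\big(e^{-\tilde c\hat r}/\hat\mu\big)=n^{1/3}\,\mathbb P_n1(A\le n^{-1/3}).$$
*For $\beta$, the rate $n^{-1/3}$ is also attainable with no follow-up.*

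### 4.2 Consequences for design

In these designs, follow-up does not improve the attainable rate until it yields more than order $n^{1/3}$ deaths. Beyond that point the effective sample size is of order $\sqrt{nm}$.

For illustration, take no covariates and a constant hazard with $\lambda\xi$ large, and let $m$ count the deaths among prevalent cases. Then $\theta_n\approx m^3/n$ and $\sigma_n^2\approx(nm)^{-1/2}$. With 10,000 cases and 100 deaths, the asymptotic standard error of $\log\hat\mu$ is about 0.032, whereas $m^{-1/2}=0.1$.

In the normal regime the information is proportional to $n\sqrt\tau$. Suppose a case costs $c_0+c_1\tau$ and the total budget is fixed. The information is then largest at $c_1\tau=c_0$. Provided this $\tau$ lies in the normal regime, half the budget for cases should go to follow-up.

## 5 Discussion

Heavy censoring affects the parts of the analysis very differently. It leaves the hazard ratios $\sqrt n$-estimable, and it damages the odds ratios only along the direction $b$, which can be estimated from the data.

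This bears on the explanation offered in [9] for the bias at 90% censoring. Under our conditions, the difficulty of estimating a density at zero does not bias $\hat\gamma$ to first order. With very few deaths it makes the survival correction too large. Table 1 of [9] instead shows attenuation of both $\hat\gamma$ and $\hat\beta$. Those simulations do not satisfy our conditions, but the contrast suggests that their bias has another source.

We assumed stationary incidence, bounded covariates, a known $\xi$ and a common length of follow-up. We did not treat a bounded number of deaths. Theorems 1–3 hold for arbitrarily smooth hazards. The lower bounds concern classes with no prescribed smoothness, and estimators that exploit known smoothness may do better. The results are asymptotic, and we have not studied their finite-sample accuracy.

## References

1. M. Asgharian and D. B. Wolfson. Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data. *Ann. Statist.* 33:2109–2131, 2005.
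2. F. Balabdaoui, H. Jankowski, M. Pavlides, A. Seregin and J. Wellner. On the Grenander estimator at zero. *Statist. Sinica* 21:873–899, 2011.
3. P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.* 35:300–323, 2007.
4. J. Huang. Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24:540–568, 1996.
5. N. Keiding, O. K. H. Hansen, D. N. Sørensen and R. Slama. The current duration approach to estimating time to pregnancy. *Scand. J. Statist.* 39:185–204, 2012.
6. J. Kiefer and J. Wolfowitz. Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34:73–85, 1976.
7. V. N. Kulikov and H. P. Lopuhaä. The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* 34:742–768, 2006.
8. H. Liu, J. Ning, J. Qin and Y. Shen. Semiparametric maximum likelihood inference for truncated or biased-sampling data. *Statist. Sinica* 26:1087–1115, 2016.
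9. S. Mandal, J. Qin and R. M. Pfeiffer. Incorporating survival data into case-control studies with incident and prevalent cases. arXiv:2010.07204, 2020.
10. M. Maziarz, Y. Liu, J. Qin and R. M. Pfeiffer. Inference for case-control studies with incident and prevalent cases. *Biometrics* 75:842–852, 2019.
11. A. C. McLain, R. Sundaram, M. Thoma and G. M. Buck Louis. Semiparametric modeling of grouped current duration data with preferential reporting. *Stat. Med.* 33:3961–3972, 2014.
12. J. Qin, J. Ning, H. Liu and Y. Shen. Maximum likelihood estimations and EM algorithms with length-biased data. *J. Amer. Statist. Assoc.* 106:1434–1449, 2011.
13. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
14. Y. Vardi. Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* 76:751–761, 1989.
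15. Y. Vardi and C.-H. Zhang. Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* 20:1022–1039, 1992.
16. M. Woodroofe and J. Sun. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3:501–515, 1993.

# Supplementary Material

## S1 Likelihood equations and empirical processes

Fix $\varepsilon>0$. Inequalities below hold for large $n$ on an event of probability at least $1-\varepsilon$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $\varepsilon$ but not on $n$, $t$ or $x$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the supremum and $L_2$ norms on $[0,\xi]$. Put
$$\Delta=\hat\gamma-\gamma,\qquad \hat f=e^{-\hat r\hat\Lambda}/\hat\mu,\qquad l_n=(\log n/n)^{1/2}.$$
By (C1), $l_n\tau^{1/4}=o(n^{-1/2})$.

Let $N(t)$ be the number of deaths up to time $t$, divided by $n$. Define the fitted risk set
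$$R(t)=\mathbb P_n\hat r\Big\{\int_0^t\hat f-1(Y<t)\Big\}+J(t),\qquad J(t)=n^{-1}\sum_{\text{incident}}\hat r_i1(Y_i\ge t).$$
Differentiating (2) with respect to the jumps gives
$$R\,d\hat\Lambda=dN,\qquad R\ge0\text{ at every observed time.}\tag{6}$$

Put $\kappa_j(t)=E\{r^jf(t\mid X)\}$. Let $J_0$ be the expectation of $J$ with $r$ in place of $\hat r$. Both $J$ and $J_0$ vanish for $t>\tau$. For a prevalent case, $P(A<t\le Y\mid x)=(t\wedge\tau)f(t\mid x)$. Hence
$$E\,dN=R_0\,d\Lambda,\qquad R_0(t)=(t\wedge\tau)\kappa_1(t)+J_0(t).$$
On $(\tau,\xi]$, $R_0$ is decreasing and $R_0\asymp\tau$. On $(0,\tau]$, either $n_1=0$ and $R_0\asymp t$ is increasing, or $R_0\asymp1$ is Lipschitz.

Write $v=R-R_0=G+B+e$, where
$$G(t)=\mathbb P_n\hat r\int_0^t(\hat f-f),\qquad B(t)=\mathbb P_nr\Big\{\int_0^tf-1(Y<t)\Big\}-(t\wedge\tau)\kappa_1(t),$$
$$e(t)=\mathbb P_n(\hat r-r)\Big\{\int_0^tf-1(Y<t)\Big\}+J(t)-J_0(t).$$
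Also put $M(t)=\int_0^tdN/R_0-\Lambda(t)$. The processes $B$ and $M$ have mean zero, and $G(0)=G(\xi)=0$. A superscript $x$, as in $R^x$ or $B^x$, means that the factors $r$ and $\hat r$ are replaced by $xr$ and $x\hat r$.

We use two results for function classes with a bounded uniform entropy integral.

- If $F$ is an envelope, then $E\sup_g|(\mathbb P_n-E)g|^2\le CEF^2/n$ [13, Theorem 2.14.1].
- A normalized triangular array of such processes is asymptotically equicontinuous and Gaussian if its summands tend to zero uniformly, its covariances converge, and its increments have uniformly small variance over short intervals [13, Theorem 2.11.1].

All classes below are built from families monotone in $t$ and families Lipschitz in a finite-dimensional parameter, so these results apply. Splitting $s$ at the points $2^jy/\eta$ also shows that
$$E\sup_{s\le\ell}Z(s)^2\le a\ell\ \text{ for all }\ell\quad\Longrightarrow\quad P\{|Z(s)|\ge y+\eta s\text{ for some }s\}\le\frac{Ca}{y\eta}.\tag{7}$$

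**Lemma 1.**

*(a) For each nonrandom $s$, $\mathbb P_n1(s\le Y<t)\le C(t-s)$ for all $t\in[s,\xi]$. Also $\mathbb P_n1(Y\ge t)\ge c(\xi-t+\tau)$ for all $t\le\xi$.*

*(b) $N(\xi)\le C\tau$ and $\mathbb P_n\{1(Y\le\tau)/Y\}\le C\tau$. For each nonrandom $t$, $\int_0^tdN/R_0\le Ct$.*

*(c) On $[0,\tau]$, $|M(t)|\le Cl_n$ and $|B(t)|\le Cl_nt$.*

*(d) $\|B\|\le Cn^{-1/2}$. There are continuous piecewise linear $\tilde B,\tilde M$ with $\tilde B(0)=\tilde B(\xi)=0$ and*
$$\|B-\tilde B\|=o_p(n^{-1/2}),\quad|\tilde B'|\le l_n,\quad\sup_{[\tau,\xi]}|M-\tilde M|=o_p\{(n\tau)^{-1/2}\},\quad|\tilde M'|\le l_n\tau^{-1/2}.$$

*(e) $|e(t)|\le C(|\Delta|+n^{-1/2})R_0(t)+C|\Delta|n^{-1/2}1(t>\tau)$.*

*Parts (d) and (e) hold also for $B^x$ and $e^x$.*

*Proof.* The density of $Y$ is bounded on $(0,\xi)$. The ratio of $\mathbb P_n1(s\le Y<t)$ to its mean is a reverse martingale in $t$, which gives the first claim of (a). The second follows from (7), Chebyshev's inequality at $\xi$, and $n\tau\to\infty$. Part (b) is Markov's inequality.

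For (c), prevalent cases with $Y\le\tau$ are deaths, and there the density of $Y$ is $O(t)$. With probability $1-O(\eta^2)$, none has $Y\le\tau\wedge\eta n^{-1/2}$. Removing that range changes the mean of $1(Y\le\tau)/Y$ by $O(n^{-1/2})$ and leaves a second moment $O(\log n)$. The maximal inequality now bounds both $M$ and the centered process $\mathbb P_nr1(Y\le t)/Y$ by $Cl_n$. Integration by parts gives the bound on $B$.

For (d), the processes $\sqrt nB$ and $\sqrt{n\tau}\{M-M(\tau)\}$ are tight and asymptotically equicontinuous, and $B(\xi)=O_p(\sqrt{\tau/n})$. Interpolate them on $\lfloor\log^{1/4}n\rfloor$ equal cells, and correct the endpoint of $\tilde B$ linearly.

Part (e) follows from the mean value theorem in $\gamma$ and the maximal inequality, using (a) on $(0,\tau]$. ∎

## S2 Boundedness and consistency

**Lemma 2.** *We have $\hat\Lambda(\xi)\le C$ and $\hat\Lambda(\tau)\le C\tau$. Moreover $R\ge cR_0$ on $(0,\tau]$, and $R\ge-C/n$ on $(\tau,\xi]$.*

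*Proof.* Fix a small $s>0$ and a large $K$. Suppose $t\le s$ and $\hat\Lambda(s)-\hat\Lambda(t-)\ge K$. By monotonicity, for every $t'\le t$,
$$\int_0^{t'}\hat f\ge\frac{t'}{s+\xi e^{-cK}}.$$
By Lemma 1(a), $s$ and $K$ can be chosen so that $R(t')-J(t')\ge t'$. If $n_1>0$, then $J\ge c$ on $(0,\tau]$. Thus $R\ge cR_0$ on $(0,t]$, and (6) and Lemma 1(b) give $\hat\Lambda(t)\le C$. Taking the largest such $t$, if there is one, shows that $\hat\Lambda(s)\le K+C$.

Next suppose $t>s$ and $\hat\Lambda(t)-\hat\Lambda(s)\ge K'$. For $t'\ge t$ we have $\hat f(t')\le e^{-cK'}/s$. For large $K'$ it follows that
$$R(t')=\mathbb P_n\hat r\Big\{1(Y\ge t')-\int_{t'}^\xi\hat f\Big\}\ge c\tau .$$
Hence $\hat\Lambda(\xi)-\hat\Lambda(t-)\le C$. Taking the smallest such $t$ bounds $\hat\Lambda(\xi)$. In particular, $c\le\hat f\le C$.

For $t\le\tau$, Lemma 1(b) gives $\mathbb P_n1(Y\le t)\le C\tau t$, so $R(t)-J(t)\ge ct$. This proves the claims on $(0,\tau]$ and shows that $R(\tau+)>0$. On $(\tau,\xi)$, $R$ increases between observed times, is nonnegative at them, and drops by at most $C/n$ after each. ∎

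Put
$$u=\Lambda-\hat\Lambda+c_n,\quad U(t)=\int_0^tu,\quad D=|\Delta|+\|U\|,\quad Q=|\Delta|^2+\|u\|_2^2 .$$
Then $u(0)=c_n$, $U(\xi)=0$, and $u$ is bounded with bounded variation. Moreover
$$\log(\hat f/f)=\hat ru-(\hat r-r)\Lambda-d(x),\qquad d=\log(\hat\mu/\mu)+\hat rc_n.\tag{8}$$

Since $\|u\|_2^2=-\int U\,du$, we have $Q\le CD$. Since $\int\hat f=1$, we have $|d|\le C(|\int fu|+\|u\|_2^2+|\Delta|)$. Integration by parts gives $|\int fu|\le C\|U\|$, so $|d|\le CD$. Therefore
$$G'(t)=\phi\{t,u(t)\}+O(D),\qquad \phi(t,y)=\mathbb P_n\hat rf(t\mid X)(e^{\hat ry}-1).\tag{9}$$
The function $\phi$ increases in $y$, and $c\le\phi(t,y)/y\le C$ for bounded $y$.

Let $\Lambda^c$ be $\Lambda$ minus its average over $[0,\xi]$, and put $y(x)=1-e^{-x^T\Delta}$. By (C2), the sample variance of $y(X)$ is at least $c|\Delta|^2$. Also $|y|\le C|\Delta|$. So (8) gives
$$\mathbb P_n\|\log(\hat f/f)\|_2^2\ge c\,\mathbb P_n\|u-y(X)\Lambda^c\|_2^2\ge cQ.\tag{10}$$

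**Lemma 3.** *$Q=o_p(1)$.*

*Proof.* Let $\Lambda^d$ be the step function that agrees with $\Lambda$ at the observed times. Compare the maximum of (2) with its value at $(\gamma,\Lambda^d+\tau\hat\Lambda)$. This second baseline converges uniformly to $\Lambda$.

After division by $n$, the death terms favor the maximizer by at most $N(\xi)\{C+\log(1/\tau)\}=o_p(1)$. The remaining incident terms favor it by at most $O_p(\tau)$. Hence $\mathbb P_n\log(\hat f/f)(Y\mid X)\ge-o_p(1)$. The same holds with $A$ in place of $Y$, because $\hat f$ decreases and $0\le Y-A\le\tau$.

The process $\mathbb P_ne^{X^T\gamma'}\{1(A\ge t)-\int_t^\xi f\}$ is $O_p(n^{-1/2})$ uniformly in $(t,\gamma')$. Integrating it against $d\hat\Lambda$ and $d\Lambda$ gives
$$\mathbb P_n\log(\hat f/f)(A\mid X)=-\mathbb P_n\int f\log(f/\hat f)+O_p(n^{-1/2}).$$
The densities are bounded above and below, so the Kullback–Leibler divergence dominates the left side of (10), up to a constant. ∎

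## S3 Proof of Theorem 1

**Lemma 4.** *$\|G+B\|\le o_p(n^{-1/2})+o_p(1)D$.*

*Proof.* Put $G^*=G+\tilde B$ and $V=\|G^*\|$. By Lemma 3, $V=o_p(1)$. With $\epsilon=D+n^{-1/2}$, Lemma 1 gives
$$v=G^*+O(\epsilon R_0)+o_p(n^{-1/2}).$$
We may assume that $V$ exceeds four times the last remainder, and also exceeds a large multiple of $l_n\sqrt\tau+1/n$. Otherwise there is nothing to prove.

Suppose first that $G^*(t^*)=V$. Since $G^*(\xi)=0$, there is a first $t^{**}>t^*$ with $G^*(t^{**})=V/2$. On $[t^*,t^{**}]$ we have $R\ge(1-C\epsilon)(R_0+V/4)$. Put $w=V/(4R_0+V)$. Then (6) yields
$$du\ge w\,d\Lambda-(1-w)\,dM-C\epsilon\,dN/R_0.\tag{11}$$
We bound the integrals of these terms.

- The last term contributes at most $C\epsilon$.
- On $(0,\tau]$, $w$ has bounded variation, so the $dM$ term contributes at most $Cl_n$.
- On $(\tau,\xi]$, $w$ is monotone, $w\asymp\omega:=V/(\tau+V)$, and $1-w\asymp\tau/(\tau+V)$. By the lower bound on $V$, $(1-w)|d\tilde M|\le w\,d\Lambda/2$. The difference $M-\tilde M$ contributes $o_p(n^{-1/2})/\sqrt{\tau+V}$.

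The left derivative of $G^*$ at $t^*$ is nonnegative, so (9) gives $u(t^*-)\ge-C(D+l_n)$. Using (11) and then (9) again, we get
$$(G^*)'(t)\ge c\,\omega\,(t-t^*-\tau)_+-\mathcal E\quad\text{on }[t^*,t^{**}],\qquad \mathcal E=C(D+l_n)+\frac{o_p(n^{-1/2})}{\sqrt{\tau+V}}.$$
Integration gives $V/2\le C(\mathcal E\tau+\mathcal E^2/\omega)$, and hence $V\le C\mathcal E\sqrt{\tau+V}$. That is,
$$V\le C(D+l_n)\sqrt{\tau+V}+o_p(n^{-1/2}).$$
Since $\tau+V=o_p(1)$ and $l_n\sqrt\tau+l_n^2=o(n^{-1/2})$, the claim follows.

Now suppose that $G^*(t^*)=-V$. On the corresponding interval, $R\le R_0(1+C\epsilon-w)$. By (6), $d\hat\Lambda\ge(1-C\epsilon)(1+w)\,dN/R_0$, so
$$du\le-w\,d\Lambda-(1+w)\,dM+C\epsilon\,dN/R_0 .$$
If the interval meets $(\tau,\xi]$, then $R\ge-C/n$ forces $V\le C\tau$, so that $1+w\le C\tau/(\tau+V)$. The same bounds therefore apply with signs reversed. ∎

*Linearization.* For $a\in L_2[0,\xi]$ and $g\in\mathbb R^p$, let $q_{a,g}(t,x)$ be $r(x)\{a(t)-x^Tg\Lambda(t)\}$ minus its mean under $f(\cdot\mid x)$. Put
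$$\mathcal I(a,g;a',g')=E\{q_{a,g}(A,X)\,q_{a',g'}(A,X)\}.$$
As in (10), this form is bounded and coercive on the subspace where $\int a=0$. Averaging over the sample covariates instead changes it by $O_p(n^{-1/2})$ in operator norm.

Put $H=\int G^x\,d\hat\Lambda$. Equation (8) and integration by parts give
$$\hat f-f=f\,q_{u,\Delta}+O(u^2+Q),\qquad H=-\mathbb P_nXr\int\Lambda(\hat f-f)+O(Q).$$
Therefore, uniformly over $a$ of bounded total variation and bounded $g$,
$$\mathcal I(u,\Delta;a,g)=-\int G\,da+g^TH+O(Q+1/n).\tag{12}$$
From (8) and (10) we also have
$$cQ\le\mathbb P_n\int(\hat f-f)\log(\hat f/f)=-\int G\,du+\Delta^TH+O(|\Delta|Q).\tag{13}$$
Since $\Delta=o_p(1)$, this implies $Q\le C(\|G\|+|H|)$.

By coercivity, each functional $(a,g)\mapsto g_j$ and $(a,g)\mapsto\int_0^ta$ has a representer $(a^*,g^*)$ with respect to $\mathcal I$, of bounded norm. It satisfies
$$\kappa_2(s)a^*(s)=\ell(s)+E\Big[r^2f(s\mid X)\Big\{\int a^*f+X^Tg^*\Big(\Lambda(s)-\int\Lambda f\Big)\Big\}\Big],$$
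with $\ell=0$ for the first functional and $\ell=1_{[0,t]}-t/\xi$ for the second. Thus $a^*$ has uniformly bounded variation, and it is Lipschitz in the first case. Substituting these representers in (12) gives
$$D\le C(\|G\|+|H|+1/n).\tag{14}$$

*The score for $\gamma$.* By Lemma 3, $\hat\gamma$ is interior, so $n^{-1}\sum_i\delta_ix_i=\int R^x\,d\hat\Lambda$. Put $\bar x=R_0^x/R_0$, a bounded function. By (6),
$$\int(R^x-\bar xR)\,d\hat\Lambda=n^{-1}\sum_i\delta_i\{x_i-\bar x(Y_i)\}.$$
The right side has mean zero and variance $O(\tau/n)$. Lemma 2 gives $\int R_0\,d\hat\Lambda\le C\tau$. With Lemma 1(e) and Lemma 4, we obtain
$$H=-\int B^x\,d\hat\Lambda+o_p(n^{-1/2})+o_p(1)D.\tag{15}$$
Lemma 4, (14) and (15) now imply $D=O_p(n^{-1/2})$. With (8), this proves part (b).

*Normality.* We now know that $G=-B+o_p(n^{-1/2})$ and $\|u\|_2=O_p(n^{-1/4})$. By Lemma 1(d) and integration by parts,
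$$\Big|\int B\,du\Big|\le Cl_n\|u\|_2+o_p(n^{-1/2})=o_p(n^{-1/2}),$$
and likewise for $B^x$. So (13) gives $Q=o_p(n^{-1/2})$, and (15) gives $H=-\int B^x\,d\Lambda+o_p(n^{-1/2})$.

Take in (12) the Lipschitz representer of $g_j$. Replacing $Y$ by $A$ in $B$ and $B^x$, with the corresponding change of centering, alters the integrals by $O_p(\tau n^{-1/2})$. Hence
$$\Delta_j=\int B\,da^*-g^{*T}\int B^x\,d\Lambda+o_p(n^{-1/2})=\mathbb P_nq_{a^*,g^*}(A,X)+o_p(n^{-1/2}).$$
These influence functions are bounded and have covariance $I^{-1}$, which proves normality.

Finally, $q_{a^*,g^*}$ is the score of the backward time in the submodel $(\gamma+sg^*,\ \Lambda-s\{a^*-a^*(0)\})$. The follow-up data add to this score a term of variance $O(\tau)$. Hence $I^{-1}$ is the limiting information bound. ∎

## S4 Proof of Theorem 2

### S4.1 Localization

On $(0,\tau]$, equation (6) gives $du=-dM+(v/R)\,dN/R_0$. There $R\ge cR_0$, and $|v|\le CR_0(\sup_{[0,\tau]}|u|+l_n)$ by (9) and Lemma 1. Consequently
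$$\sup_{t\le\tau}|u(t)-c_n|\le C(l_n+\tau|c_n|),\qquad l_n=o(s_n).\tag{16}$$
For nonrandom $s>\tau$ and all $t\ge s$, Lemma 1(a) and (9) give
$$v(t)-v(s)=B(t)-B(s)+\int_s^t\phi\{y,u(y)\}\,dy+O\{n^{-1/2}(t-s)\}.\tag{17}$$
The same formula holds for $s=0$ and $t>\tau$, with $v(0)$ read as zero.

**Lemma 5.** *There is a function $\pi(K)$, tending to zero as $K\to\infty$, with the following property. Let $t_0\in(\tau,\xi/2]$ and $\epsilon,y>0$ be nonrandom, with $\sqrt n\epsilon\to\infty$ and $n\epsilon y\ge K$. Then each of the events*
$$\{u(t_0)\ge2\epsilon,\ v(t_0)\ge2y\},\qquad\{u(t_0)\le-2\epsilon,\ v(t_0)\le-2y\}$$
*has limiting upper probability at most $\pi(K)$.*

*Proof.* Consider the first event, and put $w=y/(R_0+y)$.

As long as $u\ge\epsilon$, equation (17) shows that $v$ has drift at least $c\epsilon$. Apply (7) to the increments of $B$, with $a=C/n$. Outside an event of probability $C/(n\epsilon y)$, $v$ stays above $y$ during this time.

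As long as $v\ge y$, equation (6) gives $du\ge w\,d\Lambda-(1-w)\,dM$. Apply (7) to $\int(1-w)\,dM$, with
$$a=\frac{C\tau}{n(\tau+y)^2},\qquad\eta=\frac{cy}{\tau+y}.$$
Outside an event of probability $C/(n\epsilon y)$, $u$ stays above $\epsilon$ during this time.

The bound on $v(t)$ uses only values of $u$ before $t$, and $u$ has finitely many jumps. By induction over the jumps, both inequalities persist up to $\xi$. Then $U(\xi)-U(t_0)\ge\epsilon\xi/2$, which contradicts $\|U\|=O_p(n^{-1/2})$.

The second event is impossible unless $y\le C\tau$, by Lemma 2. In that case $v\le-y$ implies $du\le-w\,d\Lambda-(1+w)\,dM$, and the same argument applies. Take $\pi(K)=\inf_\varepsilon(\varepsilon+C_\varepsilon/K)$. ∎

*The rate.* Put $h=1/(ns_n^2)$. Then $\tau=o(h)$, $s_nh\le\tau$ and $h^2\le\tau$. For small $\eta$, with high probability,
$$\sup_{[0,\eta h]}|B|\le\eta^{1/4}s_nh\le\tfrac12\inf_{(\tau,\xi]}R_0 .$$

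Suppose $c_n\ge Ks_n$. By (16), $u\ge3Ks_n/4$ on $[0,\tau]$. As long as $u\ge Ks_n/2$, equation (17) gives $v\ge-\eta^{1/4}s_nh$ on $(\tau,\eta h]$. Hence $d\hat\Lambda\le(1+Cs_nh/\tau)\,dN/R_0$, and on that interval $u$ decreases by at most
$$\sup_{[\tau,h]}|M-M(\tau)|+Cs_nh^2/\tau\le Cs_n .$$
For large $K$, therefore, $u\ge Ks_n/2$ on all of $[0,\eta h]$, and $v(\eta h)\ge cK\eta s_nh$. Lemma 5 applies with $n\epsilon y\asymp K^2\eta$, so this event has small probability.

If $c_n\le-Ks_n$, use $v\le\eta^{1/4}s_nh$ and $d\hat\Lambda\ge(1-Cs_nh/\tau)\,dN/R_0$ in the same way. Thus $c_n=O_p(s_n)$.

### S4.2 The case $\theta_n\to\theta<\infty$

Take $h=n\tau^2\kappa_1^2/\kappa_2$ and rescale:
$$\bar c=m_nc_n,\quad\bar u(t)=m_nu(ht),\quad\bar R(t)=\frac{R(ht)}{\tau\kappa_1},\quad\bar B(t)=\frac{B(ht)}{\tau\kappa_1}.$$

On compact intervals $\bar B\Rightarrow W$. The rescaled death times after $\tau$ converge to $\Pi$, since the expected number in $(\tau,Lh]$ tends to $\theta L$. The two limits are independent. Indeed, these deaths contribute $O_p\{1/(n\tau)\}$ to $\bar B$, and conditionally on them the other cases give the same Brownian limit.

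By (16) and (17), uniformly on $(\tau/h,L]$,
$$\bar R(t)=1+\bar B(t)+\int_0^t\bar\phi\{s,\bar u(s)\}\,ds+o_p(1),$$
$$\bar u(t)=\bar c+\theta t-m_n\{\hat\Lambda(ht)-\hat\Lambda(\tau)\}+o_p(1).$$
Here $\bar\phi(s,y)=m_n\phi(hs,y/m_n)/\kappa_2$ increases in $y$ and tends to $y$ locally uniformly. By (6), $\bar u$ jumps down by $1/\bar R$ at each death. It can have other downward jumps only where $\bar R=0$. Lemma 2 gives $\bar R\ge-o(1)$.

Pass to a subsequence and use Skorokhod's representation. We may then assume that these quantities and the remainders converge almost surely, with $\bar c\to z_0$. We show that $z_0=\zeta_\theta$.

Induction over the Poisson points shows that, for $z'>z$ and as long as $R_z>0$,
$$u_{z'}-u_z\ge z'-z,\qquad R_{z'}(t)-R_z(t)\ge(z'-z)t.\tag{18}$$

Suppose $z_0<z<\zeta_\theta$. Then $R_z$ has a first zero $t_z<\infty$. The same induction applies to $\bar R$, because extra jumps only lower $\bar u$. It gives $\limsup\bar R(t_z)\le-(z-z_0)t_z<0$, a contradiction.

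Suppose instead that $z_0>\zeta_\theta$ with positive probability. On that event, (18) shows that $R_{z_0}$ is positive and grows at least linearly. There are then no extra jumps on compact intervals, and $(\bar R,\bar u)\to(R_{z_0},u_{z_0})$ away from the Poisson points.

Moreover $\liminf_{t\to\infty}u_{z_0}(t)>0$. For $\theta>0$ this follows from the law of large numbers for $\Pi$, since the jump sizes tend to zero. For $\theta=0$, it holds because $u_{z_0}=z_0>\zeta_0\ge0$.

Hence there are $\epsilon,p_0>0$ such that, for every $y$ and all sufficiently large $L$,
$$P\{u_{z_0}(L)>2\epsilon,\ R_{z_0}(L)>2+2y\}\ge p_0 .$$
Lemma 5, with thresholds $\epsilon/m_n$ and $y\tau\kappa_1$, bounds this probability by $\pi(\epsilon y)$. This is a contradiction for large $y$. Thus $m_nc_n\Rightarrow\zeta_\theta$, and the limit is finite by tightness.

For $\theta=0$ and $z>0$,
$$P(\zeta_0>z)=P\{1+zt+W(t)=0\text{ for some }t\}=e^{-2z}.$$

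It remains to exclude atoms when $\theta>0$. Fix $z$. If $R_z$ reaches zero, its continuation almost surely crosses zero before the next Poisson point. So does $R_{z'}$ for $z'$ slightly above $z$, and hence $\zeta_\theta>z$.

If $R_z$ stays positive, then $u_z\ge-1$ at arbitrarily large times. Let $L=(K+2)/\theta$. After any stopping time of this kind, with a fixed positive probability, the next interval of length $L$ contains no Poisson point and $W$ gains more than $K+L$ over it. So almost surely the solution either reaches zero or enters $\{R>K,u>K\}$.

If it enters this set, so do the solutions started slightly below $z$, at the same time. A solution started from $(R,u)=(K,K)$ satisfies $u\ge K+\theta t-\Pi(t)/2$ while $R\ge2$, and $R\ge K+t+W(t)$ while $u\ge1$. It therefore stays positive with probability tending to one as $K\to\infty$. By monotonicity and the strong Markov property, $P(\zeta_\theta=z)=0$.

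### S4.3 The case $\theta_n\to\infty$

Take $h=[\tau\kappa_1/\{\lambda(0)\kappa_2\}]^{1/2}$. Then $\sigma_n^2=1/(n\kappa_2h)$, $\sigma_n\asymp s_n$ and $\sigma_n/h\to0$. Rescale:
$$\bar c=\frac{c_n}{\sigma_n},\quad\bar u(t)=\frac{u(ht)}{\sigma_n},\quad(\bar v,\bar B)(t)=\frac{(v,B)(ht)}{\kappa_2\sigma_nh},\quad\bar M(t)=\frac{M(ht)-M(\tau)}{\sigma_n}.$$
Set $\bar v=\bar M=0$ for $ht\le\tau$. The processes $\bar B$ and $\bar M$ have uniformly negligible summands, variances tending to $t$, and cross-covariances $O(h)$. They converge to independent standard Brownian motions. Also
$$\nu_n(t):=\frac1{\lambda(0)h}\int_\tau^{ht\vee\tau}\frac{dN}{R_0}\to t$$
in probability, uniformly on compact intervals.

Until $|v|$ exceeds $R_0/2$, equation (6) gives
$$d\bar u=-d\bar M+\bar v\,(\tau\kappa_1/R)\,d\nu_n .$$
With (16), (17) and Gronwall's inequality, this bounds $\bar u$ and $\bar v$ in probability on $[0,L]$ up to that time. Since $\sigma_nh=o(\tau)$, that time is beyond $L$ with probability tending to one.

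By (17), $\bar v$ is asymptotically equicontinuous, so $d\nu_n$ may be replaced by $dt$. Thus
$$\bar u(t)=\bar c-\bar M(t)+\int_0^t\bar v+o_p(1),\qquad\bar v(t)=\bar B(t)+\int_0^t\bar u+o_p(1).$$
Solving these equations gives
$$(\bar u+\bar v)(L)=e^L\Big\{\bar c-\int_0^Le^{-t}\,d(\bar M-\bar B)\Big\}+o_p(1),$$
$$(\bar u-\bar v)(L)=e^{-L}\bar c-\int_0^Le^{t-L}\,d(\bar M+\bar B)+o_p(1).$$

The second expression is asymptotically tight, uniformly in $L$. If the first is large and the second is not, then $\bar u(L)$ and $\bar v(L)$ are both large and have the same sign. Lemma 5 makes that event unlikely, uniformly in $L$. So the first expression is also asymptotically tight, uniformly in $L$.

The integral in braces converges in distribution to $N(0,1-e^{-2L})$. Letting $L\to\infty$ proves $\bar c\Rightarrow N(0,1)$. ∎

## S5 Proof of Theorem 3

The Step 2 log-likelihood is concave. Under (1), with the true offset, its normalized score at the true parameter has mean zero and is $O_p(n^{-1/2})$. Its normalized information $\Omega$ is uniformly nonsingular by (C1) and (C2).

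By Theorem 1(b), the fitted offset differs from the true one by $-rc_n+O_p(n^{-1/2})$, uniformly in $x$. Let $z$ be the design vector of the observed group in (3). Taylor expansion and concavity show that the error in $(\alpha,\nu,\beta)$ is
$$c_n\,\Omega^{-1}\,\overline{\operatorname{Cov}}\{z,\ r(X)1(Z=2)\mid X\}+O_p(n^{-1/2}+c_n^2),$$
where the bar denotes the pooled expectation. The coefficient of $c_n$ solves the normal equations for (5). If $\rho=0$, the parameters absorb the term $-rc_n$ exactly, and no quadratic term arises. This proves (a).

In the enlarged model, at the true $(\alpha,\nu,\beta)$ and $c=c_n$, the last predictor differs from its true value by $d(x)=O_p(n^{-1/2})$. The enlarged information is nonsingular because $\rho$ is bounded away from zero. Concavity gives (b).

For (c), $\hat\kappa_k$ and $\hat b$ are consistent by Theorems 1 and 2. So is $\hat\lambda(0)$, by (C4) and Chebyshev's inequality, since $n\tau t_n\to\infty$.

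The law of $\zeta_\theta/(1+\theta^{1/4})$ is weakly continuous on $[0,\infty]$, with value $N(0,1)$ at infinity. To see this, let $\theta^{(i)}\to\theta$. For each $i$, Theorem 2(a) supplies a large $n$ and a $\tau$ for which the law of $m_nc_n$ is within $1/i$ of that of $\zeta_{\theta^{(i)}}$. Apply Theorem 2 along this diagonal sequence.

All the limit laws are continuous, so the distribution functions converge uniformly. Part (c) now follows from (a) and Theorem 2 along every subsequence on which $\theta_n$ converges in $[0,\infty]$. ∎

## S6 Proof of Theorem 4

For $h\ge\tau$ and $\sigma>0$, put
$$\chi(t)=e^{-(t-\tau)_+/h},\qquad\Lambda_s=\Lambda+s\sigma(1-\chi).$$
The hazard changes by at most $|s|\sigma/h$ and is unchanged on $[0,\tau]$. The follow-up data of incident cases therefore carry no information about $s$. Moreover
$$\log\mu_s(x)=\log\mu(x)-s\sigma r(x)+O(\sigma h).$$

For target 1, keep the covariate distributions fixed. For target 2, keep $f_0$ fixed and put $\beta_s=\beta+s\sigma b$. Because $r$ is affine, $f_2$ changes by a factor $1+O(\sigma h)$. This is negligible below, where $n\sigma^2h^2\to0$. In both cases the target moves by $\pm ks\sigma\{1+o(1)\}$.

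Given its covariates, a prevalent case has log-likelihood ratio
$$\delta1(Y>\tau)\log\Big\{1+\frac{s\sigma\chi(Y)}{h\lambda(Y)}\Big\}+s\sigma r\chi(Y)-\log\int fe^{s\sigma r\chi}.\tag{19}$$

For (b), take $\sigma=\sigma_n$ and $h$ as in Section S4.3. Then (19) tends to zero uniformly and is asymptotically linear in $s$. Its second moment is
$$s^2\sigma_n^2\Big\{\frac{\tau\kappa_1}{2\lambda(0)h}+\frac{\kappa_2h}2\Big\}\{1+o(1)\}=\frac{s^2}{n}\{1+o(1)\}.$$
The submodel is thus locally asymptotically normal with unit information. The Hájek–Le Cam local asymptotic minimax theorem gives the bound. Conditions (C2)–(C4) hold along every bounded sequence of values of $s$, so Theorems 1–3 show that $\hat\psi$ attains it.

For (a), pass to subsequences. If $\theta_n\to\infty$, use the same submodel. If $\theta_n$ is bounded, take $h=n^{-1/3}$ and $\sigma=\eta n^{-1/3}$ with $\eta$ small. At $s=1$, (19) is bounded and has second moment at most
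$$C\sigma^2(h+\tau/h)\le C\eta^2/n .$$
The two product laws therefore have total variation distance bounded away from one. Their targets differ by order $n^{-1/3}$, which proves (a).

For (c), the claims about $\hat\psi$ follow from Theorems 1–3. Next,
$$n^{1/3}\mathbb P_n1(A\le n^{-1/3})=\mathbb P_n(1/\mu)+O_p(n^{-1/3}),\qquad\mathbb P_n(e^{-c\hat r}/\hat\mu)=\mathbb P_n\{e^{(c_n-c)\hat r-d}/\mu\}.$$
Hence $\tilde c=c_n+O_p(n^{-1/3})$, and $\log(\hat\mu e^{\tilde c\hat r}/\mu)=O_p(n^{-1/3})$. Step 2 inherits this rate.

Finally, about $n^{2/3}$ prevalent cases have $A\le n^{-1/3}$, and their covariate density is $f_1\{1+O(n^{-1/3})\}$. Ordinary logistic regression of these cases against the controls has error $O_p(n^{-1/3})$ and uses no follow-up. ∎
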